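\documentclass[11pt,letterpaper,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\z}{\bm z}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lamlow}{\underline{\lambda}}
\newcommand{\al}{\overline{\alpha}}

\title{Minimax Optimal Sequential Hypothesis Tests\\ Need Not Be Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that strictly minimax optimal sequential tests cannot in general be carried out by any algorithm. The failure occurs for two hypotheses, a finite alphabet and memoryless uncertainty, and arbitrarily close to Wald's classical problem. For a generic pair of rational nominal distributions and any rational contamination ratio, two polytopes of outlier distributions are constructed for which minimax optimal tests exist but none is computable. This holds simultaneously for all target error probabilities in a range that can be made to extend arbitrarily close to zero. The proof rests on a construction that makes the likelihood ratios of the least favorable distributions follow prescribed piecewise affine dynamics. Two results on approximation are then given for finite-state Markov processes. For a fixed number of hypotheses, a test that meets the error constraints and is within any given fraction of a sample of the minimax run length can be designed in polynomial time. For a variable number $K$ of hypotheses, no efficient test is guaranteed to be within a factor polynomial in $K$ of the minimax run length, unless $\mathsf{NP}\subset\mathsf{P/poly}$.
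\end{abstract}

\section{Introduction}

The classical optimality theorems of sequential and robust testing lead to very simple procedures. Wald and Wolfowitz \cite{WW} proved that, for two simple hypotheses, the expected run length is minimized by comparing the likelihood ratio with two constants. Huber \cite{Huber} proved that, for a fixed number of contaminated observations, it is minimax optimal to clip their likelihood ratios; see also \cite{HS}. Tests that are both sequential and strictly minimax have been sought since the work of Kiefer and Weiss \cite{KW}, but explicit solutions are known only in special cases.

The general problem was treated by Fau\ss{}, Zoubir and Poor \cite{FZP}; see also the survey \cite{Survey}. They let the conditional distribution of each observation vary in an uncertainty set and characterize minimax tests through a nonlinear equation for a concave cost function. The least favorable distributions turn out to depend on the current likelihood ratios. In \cite{FZP}, tests are designed by a numerical iteration whose convergence is left open, and the difficulty of handling more than a few hypotheses is noted.

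This paper asks whether the tests characterized in this way can be computed. The answer has four parts.
\begin{itemize}
\item The dependence of the least favorable distributions on the data is programmable. An arbitrarily small amount of uncertainty can make the likelihood ratios follow prescribed piecewise affine maps (Theorem~\ref{th:dynamics}).
\item There are fixed binary testing problems, specified by finitely many rational numbers, in which \emph{no minimax optimal test is computable} (Theorem~\ref{th:main}). They can be found arbitrarily close to a classical problem, with the run length measured under one of the hypotheses. This is the main result.
\item For a fixed number of hypotheses, an arbitrarily small increase in the run length permits design in polynomial time, with no relaxation of the error constraints (Theorem~\ref{th:approx}).
\item For many hypotheses, no efficient test is even roughly minimax, under a standard complexity assumption (Theorem~\ref{th:hard}).
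\end{itemize}

Related work is of two kinds. The first gives implementable tests with partial guarantees. Near-optimal tests for convex hypotheses are constructed in \cite{JN}. First-order asymptotics are known for adaptively chosen distributions \cite{Modak} and for composite Markov hypotheses \cite{Sethi}. For simple hypotheses, a linear programming design is given in \cite{FZ}, and the Kiefer--Weiss problem with the run length maximized over all processes has recently been solved \cite{NPKW}.

The second kind concerns undecidability. It has been established for partially observed control \cite{MHC}, for the total variation distance of hidden Markov models \cite{Kiefer}, for non-rectangular robust control \cite{RMDP}, and for multi-objective games with deterministic strategies \cite{Chen}. Leshem \cite{Leshem} determines which countable sets of means admit computable tests that make finitely many errors. There, the obstruction lies in the description of the hypothesis. The problem considered here has no hidden state and no constraints linking different time instants. It allows randomization, it is convex, and the hypotheses are easy to tell apart. Moreover, the conclusion concerns every optimal test of a single problem.

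Several ideas in the proofs are borrowed. That heavily discounted concave programs can have arbitrary optimal dynamics is due to Boldrin and Montrucchio \cite{BM}. Machines are simulated by planar piecewise affine maps in \cite{KCG}, and counters are encoded by vertices of an infinite convex polygon in \cite{CK}. Inseparable sets are used to exclude computable solutions in \cite{Myers}. Theorem~\ref{th:approx} uses the geometric rounding of \cite{PY}, and Theorem~\ref{th:hard} uses an argument of Ko \cite{Ko}.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:cost} collects properties of its cost function. Least favorable distributions with prescribed dynamics are introduced in Section~\ref{sec:lfd}. The main results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:discussion}. All proofs are given in the appendices.

\section{Notation and Problem Formulation}
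\label{sec:problem}

\subsection{Notation}

Products and comparisons of vectors are element-wise. The inner product is written $\ip{\cdot}{\cdot}$, and $|\z|$ is the sum of the elements of $\z$. Vectors in $\mathbb R^3$ are indexed by $0,1,2$, with $\bm e_1=(0,1,0)$ and $\bm e_2=(0,0,1)$. The indicator of a condition is $\mathcal I(\cdot)$. A \emph{rational polytope} is the convex hull of finitely many distributions with rational probabilities. It is specified by listing these distributions, which are called its generators.

\subsection{Uncertainty model and hypotheses}

The setting is the finite case of \cite{FZP}. A \emph{model} consists of a finite alphabet $\Omega_X$, a finite state space with initial state $\theta_0$ and update rule $\theta_{n+1}=\xi_{\theta_n}(x_{n+1})$, and rational polytopes $\Pcal^{(k)}_\theta$ of distributions on $\Omega_X$, for $k=0,\dots,K$. Its \emph{size} is the length of this description in bits.

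A process is \emph{$k$-feasible} if, given any history $x_1,\dots,x_n$, the distribution of $X_{n+1}$ lies in $\Pcal^{(k)}_{\theta_n}$. For $k\ge1$, hypothesis $\mathcal H_k$ states that the process is $k$-feasible. The run length is evaluated over the $0$-feasible processes. A model with a single state is called \emph{memoryless}, and its uncertainty sets are written $\Pcal^{(k)}$. Even in this case, the distribution selected from $\Pcal^{(k)}$ may depend on the history, as the least favorable distributions of \cite{FZP} do.

\subsection{Testing policies}

A policy $\pi$ assigns to every finite string $\bm x$, including the empty string $\emptyset$, a stopping probability $\psi(\bm x)$ and a distribution $\bm\delta(\bm x)$ of the final decision. Its stopping time is $\tau$. The policy that $\pi$ follows after a first observation $x$ is denoted by $\pi_x$.

\begin{definition}
A policy is \emph{computable} if some algorithm, given a string $\bm x$ and a rational tolerance, returns within this tolerance the probability that the policy, when presented with $\bm x$, stops exactly at the end of $\bm x$.
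\end{definition}

This is a weak requirement. Consider any program that uses random bits and almost surely responds to each observation by stopping or continuing. Its policy is computable, as is seen by enumerating the random bits. No bound on time or memory is imposed.

\subsection{Performance metrics and problem formulation}

The performance of a policy is the vector $\bm v(\pi)=(v_0(\pi),\dots,v_K(\pi))$, where
\[
v_0(\pi)=\sup_{0\text{-feasible}}E[\tau],\qquad
v_k(\pi)=\sup_{k\text{-feasible}}\mathbb P(\tau<\infty,\ \mathcal H_k\text{ is rejected}).
\]
The unconstrained and the constrained minimax problems are
\begin{gather}
\inf_\pi\ v_0(\pi)+\sum_{k=1}^K\lambda_kv_k(\pi),\label{eq:unc}\\
\gamma^*(\bm\al)=\inf\{v_0(\pi):v_k(\pi)\le\al_k,\ k=1,\dots,K\}.\label{eq:con}
\end{gather}
The worst case can be chosen separately after each first observation. Hence, with $\psi=\psi(\emptyset)$, $f_0=1-\psi$ and $f_k=\psi\,(1-\delta_k(\emptyset))$ for $k\ge1$,
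\begin{equation}
v_k(\pi)=f_k+(1-\psi)\max_{P\in\Pcal^{(k)}_{\theta_0}}\sum_xP(x)\,v_k(\pi_x),\qquad k=0,\dots,K.
\label{eq:rec}
\end{equation}
Here $\pi_x$ is evaluated from the state $\xi_{\theta_0}(x)$, and $0\cdot\infty=0$.

\section{Properties of the Cost Function}
\label{sec:cost}

In this section and the next, $K=2$ and the model is memoryless. Every symbol is assumed to have positive probability under some member of $\Pcal^{(0)}$. Let $\mathcal V=\{\bm v\in\mathbb R^3:\bm v\ge\bm v(\pi)\text{ for some }\pi\}$, and define, for $\z\ge0$,
\begin{equation}
\rho(\z)=\inf_{\bm v\in\mathcal V}\ip{\z}{\bm v},\qquad
d(\z)=\sup_{\bm P}\sum_x\rho\bigl(\z\bm P(x)\bigr),
\label{eq:d}
\end{equation}
where $\bm P=(P_0,P_1,P_2)$ ranges over $\Pcal^{(0)}\times\Pcal^{(1)}\times\Pcal^{(2)}$. The function $\rho$ is non-negative, non-decreasing, concave and homogeneous of degree one. The cost coefficients are absorbed into $\z$, so that the value of \eqref{eq:unc} is $\rho(1,\lambda_1,\lambda_2)$. A policy is \emph{optimal at $\z$} if $\ip{\z}{\bm v(\pi)}=\rho(\z)$. A maximizer in \eqref{eq:d} is \emph{least favorable at $\z$}.

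\begin{lemma}\label{lm:bellman}
The set $\mathcal V$ is convex, and the infima in \eqref{eq:unc} and \eqref{eq:con} are attained whenever they are finite. Moreover,
\begin{equation}
\rho(\z)=\min\{z_1,\,z_2,\,z_0+d(\z)\}.
\label{eq:bellman}
\end{equation}
If $\pi$ is optimal at $\z>0$, then:
\begin{enumerate}
\item $\psi(\emptyset)=1$ if $\min\{z_1,z_2\}<z_0+d(\z)$, and $\psi(\emptyset)=0$ if $\min\{z_1,z_2\}>z_0+d(\z)$;
\item if $\psi(\emptyset)<1$ and $\bm P$ is least favorable at $\z$, then $\pi_x$ is optimal at $\z\bm P(x)$ for every $x$.
\end{enumerate}
\end{lemma}

Equation \eqref{eq:bellman} is the minimax equation of \cite{FZP}. Since conditions that are \emph{necessary} for optimality are needed here, a proof is included in Appendix~\ref{apd:bellman}.

\section{Least Favorable Distributions with Prescribed Dynamics}
\label{sec:lfd}

Let $N_1,N_2$ be distributions on a finite set of \emph{nominal symbols}, and let $\varepsilon$ be a contamination ratio. It is assumed that
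\begin{equation}
N_1(x),\,N_2(x),\,\varepsilon\in\mathbb Q\cap(0,1)\quad\text{and}\quad N_1(x)\ne N_2(x)\quad\text{for all nominal }x.
\label{eq:nominal}
\end{equation}
The uncertainty sets to be constructed have the form
\begin{equation}
\Pcal^{(k)}=\{(1-\varepsilon)N_k+\varepsilon H:H\in\mathcal O_k\},\quad k=1,2,\qquad \Pcal^{(0)}=\Pcal^{(1)},
\label{eq:model}
\end{equation}
where $\mathcal O_1,\mathcal O_2$ are rational polytopes on a finite set of additional \emph{outlier symbols}.

Some constants are needed. Let $M_k=(1-\varepsilon)N_k$ and, with $x$ ranging over the nominal symbols,
\[
o=\sum_x\min\{M_1(x),M_2(x)\},\quad r=\min_x\frac{N_2(x)}{N_1(x)},\quad
r_0=\min_x\max\Bigl\{\frac{N_1(x)}{N_2(x)},\frac{N_2(x)}{N_1(x)}\Bigr\}.
\]
Then $r<1<r_0$. Put $\Delta=(r_0-1)\min_xM_2(x)$. Fix a number $\lamlow>1/(1-o)$ and an integer $\Lambda>\lamlow$. Choose positive rationals $\omega,\kappa$ with
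\begin{equation}
\omega\le\frac{\varepsilon}{4\Lambda},\qquad
\kappa\le\frac{\varepsilon\min\{r,\omega\}^{4\Lambda}}{4\Lambda},\qquad
o+\omega+\kappa<1-1/\lamlow,
\label{eq:kappa}
\end{equation}
and let
\[
\beta_1=\kappa+\sum_{N_1(x)<N_2(x)}M_1(x),\qquad \beta_2=\omega+\sum_{N_2(x)<N_1(x)}M_2(x).
\]
Finally, fix a rational scale $\sigma>0$. For small rational $\eta>0$ and $w\in\mathbb R^2$, define
\begin{gather*}
\bm b=(1+\eta,\ \beta_1+\eta,\ \beta_2+\eta),\qquad \zeta=\frac{1+\eta}{1-\beta_1-\beta_2-2\eta},\\
\z(w)=(1,\ \zeta+\sigma w_1,\ \zeta+\sigma w_2),\qquad \bm t=\z(0).
\end{gather*}
Then $\ip{\bm b}{\bm t}=\zeta$, and $1<\zeta<\lamlow$ for small $\eta$. The notation $O(\cdot)$ refers to $\eta\to0$ with all earlier choices fixed.

For a possibly degenerate rectangle $S=[w_1^-,w_1^+]\times[w_2^-,w_2^+]$, let
\[
\Gamma_S(w)=\sum_{k=1}^2(w_k-w_k^-)(w_k-w_k^+),\qquad A_S(w)=\Gamma_S(w)-w_1^2-w_2^2.
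\]
The function $\Gamma_S$ vanishes at the corners of $S$, and $A_S$ is affine.

\begin{definition}
A \emph{layout} is a finite family of disjoint rectangles in $[0,\Lambda/\sigma]^2$ with rational corners, called \emph{cells}, that does not depend on $\eta$. One cell is $\{0\}$, and the others lie in $(0,\infty)^2$. For each cell $S$, the function $\Gamma_S$ is positive at the corners of all other cells. A cell is \emph{small} if it lies in $[0,\Delta/\sigma]^2$.

A \emph{program} assigns to every cell $S$, for all small rational $\eta$ and for $\ell=1,2,3$:
\begin{itemize}
\item a rational weight $\mu_{S,\ell}\in[0,\eta^3]$;
\item a rational affine map $F_{S,\ell}$ of the plane, with coefficients $O(1)$, that sends $S$ into $[0,\Lambda/\sigma]^2$;
\item a rational affine function $u_S$ with coefficients $O(\eta^3)$.
\end{itemize}
For $S=\{0\}$, the weights and $u_S$ are zero.
\end{definition}

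\begin{theorem}\label{th:dynamics}
Let a layout and a program be given. For every sufficiently small rational $\eta$, there is a model of the form \eqref{eq:model}, with three distinguished outlier symbols $s_1,s_2,s_3$, that has the following properties.
\begin{enumerate}
\item For all $\z\ge0$, it holds that $z_0+d(\z)\le\ip{\bm b}{\z}$.
\item For every cell $S$ and every $w\in S$, some $\bm P$ that is least favorable at $\z(w)$ satisfies
\[
\z(w)\bm P(s_\ell)=\mu_{S,\ell}\,\z\bigl(F_{S,\ell}(w)\bigr),\qquad \ell=1,2,3.
\]
\item If $S$ is small and $w\in S$, the cost of continuing is exactly
\begin{equation}
1+d(\z(w))=\ip{\bm b}{\z(w)}+\eta^2A_S(w)+u_S(w)+\sum_{\ell=1}^3\mu_{S,\ell}\,\rho\bigl(\z(F_{S,\ell}(w))\bigr).
\label{eq:exact}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{apd:dynamics}. Its mechanism is as follows. At the point $\bm t$, both decisions and continuing are equally costly, so that $\rho$ has a vertex there. Each corner $w$ of a cell receives its own generators and its own outlier symbol. This symbol leads to a multiple of $\bm t$ only if the three distributions use these generators in the proportions $\z(w)$, and any other proportions waste probability mass. The least favorable distributions therefore decompose the current statistic into corners. The term $\eta^2A_S$ makes them use the corners of the cell that contains it.

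\section{Computability of Minimax Optimal Sequential Tests}
\label{sec:main}

The first theorem of this section concerns strict optimality.

\begin{theorem}\label{th:main}
Let $N_1,N_2,\varepsilon$ satisfy \eqref{eq:nominal}. There is an $a_0>0$ such that, for every $a\in(0,a_0)$, there is a model of the form \eqref{eq:model} with the following properties.
\begin{enumerate}
\item For every $(\al_1,\al_2)\in[a,a_0]^2$, problem \eqref{eq:con} has optimal policies, and none of them is computable.
\item For every $(\lambda_1,\lambda_2)$ in a non-empty open set, problem \eqref{eq:unc} has optimal policies, and none of them is computable.
\item No algorithm decides, given rational $\lambda_1,\lambda_2$ and $c$, whether the value of \eqref{eq:unc} is at most $c$.
\end{enumerate}
\end{theorem}

The other two theorems concern approximate optimality for general $K$ and general state spaces. A model is called \emph{$n_0$-separated} if, from every initial state, some test with $n_0$ observations has worst-case error probabilities at most $1/4$.

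\begin{theorem}\label{th:approx}
There is an algorithm that takes an $n_0$-separated model, the number $n_0$, rational levels $\bm\al\in(0,1)^K$ and a rational $\chi\in(0,1)$, and returns a randomized finite automaton whose policy satisfies
\[
v_0(\pi)\le\gamma^*(\bm\al)+\chi,\qquad v_k(\pi)\le\al_k,\quad k=1,\dots,K.
\]
Its running time is $(Bn_0/\chi)^{O(K)}$, where $B$ is the length of the input in bits.
\end{theorem}

An \emph{efficient test} is a randomized algorithm that receives a model and then processes the observations one at a time. It uses time polynomial in the size of the model and the number of observations. It is not required to evaluate its own performance.

\begin{theorem}\label{th:hard}
Fix a rational $\alpha\in(0,1/2)$ and an integer $c\ge1$. Consider the models in which every $\Pcal^{(0)}_\theta$ contains all distributions, and which are $n_0$-separated with $n_0$ at most their size. If an efficient test satisfies
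\[
v_0(\pi)\le K^c\,\gamma^*(\alpha,\dots,\alpha),\qquad v_k(\pi)\le\alpha,\quad k=1,\dots,K,
\]
on all these models, then $\mathsf{NP}\subset\mathsf{P/poly}$.
\end{theorem}

The three theorems are proven in Appendices~\ref{apd:main}, \ref{apd:approx} and \ref{apd:hard}.

\section{Discussion}
\label{sec:discussion}

\subsection{Strict optimality}

If $\mathcal O_1$ and $\mathcal O_2$ are single distributions, then \eqref{eq:model} is the problem of Wald and Wolfowitz. Theorem~\ref{th:main} shows that their solution has no implementable counterpart for general convex uncertainty sets. It applies, for instance, to coins with biases $1/3$ and $2/3$ and one outlier in a million observations.

The obstruction can be described concretely. Number the sentences of Peano arithmetic. The model can be chosen such that an optimal test which has observed $2^n$ copies of $s_1$, followed by $s_2$, must stop if the $n$th sentence is provable and must continue if it is refutable. For all other sentences, the two costs in \eqref{eq:bellman} are exactly equal. Along these strings, the least favorable distributions and their likelihood ratios are explicit rational numbers. Knowing them does not suffice to carry out the test.

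\subsection{Numerical design}

In the models of Theorem~\ref{th:main}, no design algorithm can produce policies that converge to a minimax optimal policy with computable error bounds. This applies in particular to any refinement of the iteration in \cite{FZP}. Guarantees on the \emph{performance}, by contrast, are available. Theorem~\ref{th:approx} provides them for every separated model, including those of Theorem~\ref{th:main}. Under the stated complexity assumption, Theorem~\ref{th:hard} shows that its running time cannot be made polynomial in $K$, even if much coarser approximations are accepted.

\subsection{Scope}

The polytopes in Theorem~\ref{th:main} are constructed for the purpose, and the critical strings are very unlikely. The theorem limits what a general theory of strict optimality can deliver. It makes no claim about particular families, such as density bands or full contamination neighborhoods, or about outliers that are required to be independent and identically distributed. Whether optimal tests are computable in these cases is left open.

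\appendix

\section{Proof of Lemma~\ref{lm:bellman}}
\label{apd:bellman}

The policies form a compact space under pointwise convergence. Each $v_k$ is a supremum, over processes and over $n$, of $E[\min\{\tau,n\}]$ or of $\mathbb P(\tau\le n,\ \mathcal H_k\text{ is rejected})$. These quantities are continuous in $\pi$. Hence $v_k$ is lower semicontinuous, and finite infima are attained.

Selecting one of two policies by an initial coin toss defines a policy, whose rules are obtained by conditioning on the test not having stopped. Its performance is at most the corresponding convex combination. Hence $\mathcal V$ is convex.

If $v_0(\pi)<\infty$ and $\psi(\emptyset)<1$, then all $v_0(\pi_x)$ are finite, by the assumption on the support of $\Pcal^{(0)}$. It follows from \eqref{eq:rec} that
\[
\rho(\z)=\min\Bigl\{z_1,\ z_2,\ z_0+\inf_{\bm v(\cdot)}\max_{\bm P}\sum_x\ip{\z\bm P(x)}{\bm v(x)}\Bigr\},
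\]
where each $\bm v(x)$ ranges over $\mathcal V$. The sum is bilinear, both domains are convex, and the domain of $\bm P$ is compact. By the minimax theorem \cite{Sion}, the infimum and the maximum can be interchanged. This gives \eqref{eq:bellman}.

If $\pi$ is optimal at $\z$, $\psi=\psi(\emptyset)$, and $\bm P$ is arbitrary, then \eqref{eq:rec} gives
\begin{align*}
\rho(\z)&\ge\psi\min\{z_1,z_2\}+(1-\psi)\Bigl(z_0+\sum_x\ip{\z\bm P(x)}{\bm v(\pi_x)}\Bigr)\\
&\ge\psi\min\{z_1,z_2\}+(1-\psi)\Bigl(z_0+\sum_x\rho(\z\bm P(x))\Bigr).
\end{align*}
Taking the supremum over $\bm P$ and comparing with \eqref{eq:bellman} yields the first statement. For a least favorable $\bm P$, both inequalities must be equalities, which yields the second. \qed

\section{Proof of Theorem~\ref{th:dynamics}}
\label{apd:dynamics}

Throughout, $\eta$ is taken sufficiently small. All elements of $\z(w)$ lie in $[1,2\Lambda]$ when $w\in[0,\Lambda/\sigma]^2$.

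\subsection{The uncertainty sets}

Every affine function of $w$ is a linear function of $\z(w)$ in a unique way. For each cell, define a linear form $c_S$ and linear maps $T_{S,\ell}$ on $\mathbb R^3$ by
\[
c_S(\z(w))=\eta|\z(w)|+\eta^2A_S(w)+u_S(w),\qquad T_{S,\ell}\,\z(w)=\mu_{S,\ell}\,\z(F_{S,\ell}(w)).
\]
The coefficients of $T_{S,\ell}$ are $O(\eta^3)$. Each corner $w$ belongs to exactly one cell $S$. For this cell, write $c_w=c_S(\z(w))$ and $\bm T_{w,\ell}=T_{S,\ell}\,\z(w)\ge0$. Then
\begin{equation}
c_w=\eta|\z(w)|-\eta^2(w_1^2+w_2^2)+O(\eta^3)>0.
\label{eq:cw}
\end{equation}

The outlier symbols are $s_1,s_2,s_3$, two symbols $\bot_1,\bot_2$, and one symbol $x_w$ for each corner $w$. For each corner, three distributions $P_0^w,P_1^w,P_2^w$ are defined. On the nominal symbols, they equal $M_1,M_1,M_2$, respectively. Further,
\begin{gather*}
P_k^w(x_w)=\frac{c_w\,t_k}{\zeta\,z_k(w)},\qquad P_k^w(s_\ell)=\frac{(\bm T_{w,\ell})_k}{z_k(w)},\qquad P_k^w(x_{w'})=0\quad\text{for }w'\ne w,\\
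P_0^w(\bot_2)=\kappa/2,\qquad P_1^w(\bot_2)=\kappa,\qquad P_2^w(\bot_1)=\omega.
\end{gather*}
The remaining mass, which is at least $\varepsilon/2$, is placed on $\bot_1$ for $k=0,1$ and on $\bot_2$ for $k=2$. Let $\Pcal^{(0)}=\Pcal^{(1)}$ be generated by all $P_0^w$ and $P_1^w$, and let $\Pcal^{(2)}$ be generated by all $P_2^w$. This model has the form \eqref{eq:model}. A symbol $s_\ell$ that the program never uses has probability zero throughout and can be disregarded.

The contribution of the nominal symbols to \eqref{eq:d} does not depend on $\bm P$. Denote it by $d^{\mathrm{nom}}(\z)$, and denote the contribution of the outlier symbols by $D(\z;\bm P)$. Since $\rho\le\min\{z_1,z_2\}$,
\begin{equation}
d^{\mathrm{nom}}(\z)\le(\beta_1-\kappa)z_1+(\beta_2-\omega)z_2.
\label{eq:nom}
\end{equation}

\subsection{Lower bounds}

Let $P=P_1^0$ and $Q=P_2^0$ be the generators belonging to the origin. The triple $(P,P,Q)$ is feasible in \eqref{eq:d}. Both $P$ and $Q$ give mass $\eta|\bm t|/\zeta$ to the symbol of the origin, so that
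\begin{equation}
\zeta\sum_x\min\{P(x),Q(x)\}=\zeta(\beta_1+\beta_2)+\eta|\bm t|=\zeta-1.
\label{eq:overlap}
\end{equation}

\emph{(I) It holds that $\rho(\bm t)=\zeta$ and $\rho(\z)\ge\min\{\zeta z_0,z_1,z_2\}$.}
Let $m=\rho(\bm t)/\zeta\le1$. Monotonicity and homogeneity give $\rho(\z)\ge m\min\{\zeta z_0,z_1,z_2\}$. By \eqref{eq:bellman} and \eqref{eq:overlap}, $m\zeta\ge\min\{\zeta,1+m(\zeta-1)\}$. Hence $m=1$.

\emph{(II) Equality holds in \eqref{eq:nom} if $\z=\z(w)$ with $w$ in a small cell.}
In this case $z_1,z_2\in[\zeta,\zeta+\Delta]$, and $\zeta+\Delta\le r_0\zeta$. A nominal symbol $x$ contributes $M_1(x)\rho(1,z_1,y)$, where $y=z_2N_2(x)/N_1(x)$. If $N_2(x)<N_1(x)$, then $y\le\zeta$, and (I) gives $\rho(1,z_1,y)=y$. Otherwise $y\ge r_0\zeta\ge z_1$, and (I) gives
\[
1+d(1,z_1,y)\ge1+\zeta\sum_{x'}\min\{P(x'),r_0Q(x')\}\ge\zeta+\Delta\ge z_1.
\]
The second inequality uses \eqref{eq:overlap} and the existence of a nominal $x'$ with $M_1(x')\ge r_0M_2(x')$. Hence $\rho(1,z_1,y)=z_1$. Summing over $x$ proves (II).

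\emph{(III) If $0\le y_1\le4\Lambda$ and $y_2\ge\varepsilon/\kappa$, then $\rho(1,y_1,y_2)=y_1$.}
Let $r'=\min\{r,\omega\}$. Since $Q\ge r'P$, it holds for all $y\ge0$ that
\[
\rho(1,y_1,y)\ge\min\{y_1,\ y,\ 1+\rho(1,y_1,r'y)\}.
\]
By induction, $\rho(1,y_1,y)\ge\min\{y_1,n\}$ whenever $(r')^ny\ge y_1$. By \eqref{eq:kappa}, this applies with $n=4\Lambda$ and $y=y_2$.

Now let $w\in S$ and $\z=\z(w)$. Write $w=\sum_j\vartheta_jw^j$ as a convex combination of the corners of $S$, and define
\[
P_k^*=\sum_j\frac{\vartheta_j\,z_k(w^j)}{z_k}\,P_k^{w^j},\qquad k=0,1,2.
\]
The coefficients sum to one, so $\bm P^*$ is feasible. By construction,
\begin{equation}
\z\bm P^*(x_{w^j})=\vartheta_j\,c_{w^j}\,\bm t/\zeta,\qquad \z\bm P^*(s_\ell)=T_{S,\ell}\,\z.
\label{eq:children}
\end{equation}
By (I), the corner symbols contribute $c_S(\z)$ in total. The first two elements of $\z\bm P^*(\bot_1)$ are at least $\varepsilon/2\ge\omega z_2$, so $\bot_1$ contributes $\omega z_2$, again by (I). Finally, $\z\bm P^*(\bot_2)=\frac\kappa2(1,2z_1,y_2)$ with $y_2\ge\varepsilon/\kappa$, so $\bot_2$ contributes $\kappa z_1$ by (III). Therefore,
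\begin{equation}
D(\z;\bm P^*)=\kappa z_1+\omega z_2+c_S(\z)+\sum_\ell\rho(T_{S,\ell}\,\z).
\label{eq:lower}
\end{equation}

\subsection{Upper bounds}

\begin{lemma}\label{lm:price}
Let $S$ be a cell and let $\bm h_1,\bm h_2,\bm h_3\in[0,2\Lambda]^3$. Define $\bm p$ by
\[
\ip{\bm p}{\z}=c_S(\z)+\sum_\ell\ip{\bm h_\ell}{T_{S,\ell}\,\z}.
\]
There are vectors $\bm g_w$ in the convex hull of $\bm e_1,\bm e_2,\bm b$ such that the assignment $\bm v(x_w)=\bm g_w$, $\bm v(s_\ell)=\bm h_\ell$, $\bm v(\bot_1)=\bm e_2$, $\bm v(\bot_2)=\bm e_1$ satisfies
\[
\sum_{x\text{ outlier}}\ip{\z\bm P(x)}{\bm v(x)}\le\kappa z_1+\omega z_2+\ip{\bm p}{\z}
\]
for all $\z\ge0$ and all feasible $\bm P$.
\end{lemma}

\begin{proof}
All estimates are uniform in the $\bm h_\ell$. Each element of $\bm p$ is $\eta+O(\eta^2)$. For each corner $w$ of any cell, let
\[
\bm m_w=\bm p\,\z(w)-\sum_\ell\bm h_\ell\,\bm T_{w,\ell}=\eta\,\z(w)+O(\eta^2)>0.
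\]
If $w\in S$, then $|\bm m_w|=c_w$. Otherwise, \eqref{eq:cw} gives $|\bm m_w|-c_w=\eta^2\Gamma_S(w)+O(\eta^3)>0$. Define
\[
g_{w,k}=\frac{\zeta\,m_{w,k}}{t_k\,|\bm m_w|}.
\]
For $k=1,2$,
\[
\frac{g_{w,k}}{g_{w,0}}=\frac{z_k(w)}{\zeta}+O(\eta)\ge1-O(\eta)>\frac{b_k}{b_0}.
\]
Hence $\bm g_w$ is a non-negative combination of $\bm b,\bm e_1,\bm e_2$. All four vectors have inner product $\zeta$ with $\bm t$, so the combination is convex.

It remains to show that $J_k(P)=\sum_{x\text{ outlier}}P(x)v_k(x)$ is at most $p_0$, $\kappa+p_1$ and $\omega+p_2$ for $k=0,1,2$, respectively, whenever $P$ is a generator of $\Pcal^{(k)}$. Since $c_w\le|\bm m_w|$,
\begin{equation}
P_k^w(x_w)\,g_{w,k}+\sum_\ell P_k^w(s_\ell)\,h_{\ell,k}\le\frac{m_{w,k}+\sum_\ell h_{\ell,k}(\bm T_{w,\ell})_k}{z_k(w)}=p_k.
\label{eq:own}
\end{equation}
Adding the contributions of $\bot_1$ and $\bot_2$ settles the case $P=P_k^w$. Two cases remain because $\Pcal^{(0)}=\Pcal^{(1)}$. First,
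\[
J_1(P_0^w)=\kappa/2+O(\eta)\le\kappa.
\]
Second, $J_0(P_1^w)=J_0(P_0^w)$ if $w=0$. If $w\ne0$, then $P_1^w(x_w)=P_0^w(x_w)\,\zeta/z_1(w)$, and \eqref{eq:own} gives
\[
J_0(P_1^w)\le\frac{\zeta}{\zeta+\sigma w_1}\,p_0+O(\eta^3)\le p_0,
\]
because $w_1>0$ does not depend on $\eta$.
\end{proof}

Let $\bar\rho(\z)=\min\{z_1,z_2,\ip{\bm b}{\z}\}$. Let $m\ge0$ be the smallest number such that $\rho(\z)\le\bar\rho(\z)+m|\z|$ for all $\z\ge0$. It is finite because $\rho(\z)\le z_1$. Apply Lemma~\ref{lm:price} with $S=\{0\}$ and $\bm h_\ell=\bm e_1$, so that $\ip{\bm p}{\z}=\eta|\z|$. At the corner symbols, $\rho\le\ip{\bm g_w}{\cdot}+m|\cdot|$. At the other outlier symbols, $\rho\le\ip{\bm v(x)}{\cdot}$. The corner symbols have total probability at most $1/2$ under every feasible distribution. Together with \eqref{eq:nom}, this gives
\[
z_0+d(\z)\le\ip{\bm b}{\z}+m|\z|/2.
\]
By \eqref{eq:bellman}, $m\le m/2$. Hence $m=0$. This proves the first statement of the theorem and shows that $\rho\le\bar\rho$.

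Now let $\z=\z(w)$ with $w\in S$. For each $\ell$, let $\bm h_\ell$ be a supergradient of $\rho$ at $\z'=\z(F_{S,\ell}(w))$. By homogeneity, $\rho\le\ip{\bm h_\ell}{\cdot}$, with equality on the ray through $\z'$. By monotonicity, $\bm h_\ell\ge0$. Its elements are at most $\ip{\bm h_\ell}{\z'}=\rho(\z')\le2\Lambda$. Thus Lemma~\ref{lm:price} applies, and now $\rho\le\ip{\bm v(x)}{\cdot}$ for every outlier symbol $x$. For every feasible $\bm P$,
\[
D(\z;\bm P)\le\kappa z_1+\omega z_2+\ip{\bm p}{\z}=D(\z;\bm P^*),
\]
where the equality is \eqref{eq:lower}. Hence $\bm P^*$ is least favorable, and \eqref{eq:children} is the second statement. Adding (II) to \eqref{eq:lower} gives the third. \qed

\section{Proof of Theorem~\ref{th:main}}
\label{apd:main}

\subsection{From error probabilities to cost coefficients}

The bounds in this subsection hold for every model of the form \eqref{eq:model}.

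Since $o<1-\varepsilon$, one can fix $\lamlow$ with $1/(1-o)<\lamlow<1/\varepsilon$, and then $n$ with $\sum_{j=0}^{n-1}(1-\varepsilon)^j>\lamlow$. Consider a test whose error probabilities are at most $a_0$. Under $\mathcal H_1$, the probability that it stops by time $n$, having seen only nominal symbols, is at most $a_0(1+r^{-n})$. Indeed, rejecting $\mathcal H_1$ has probability at most $a_0$, and each of the strings in question is at most $r^{-n}$ times as likely as under $\mathcal H_2$. It follows that
\[
v_0\ge\sum_{j=0}^{n-1}(1-\varepsilon)^j-na_0(1+r^{-n}).
\]
Fix $a_0>0$ such that the right-hand side is at least $\lamlow$.

Let $a\in(0,a_0)$. If all outliers are replaced by a blank, the observations are independent and identically distributed under each hypothesis, with different distributions. Hence some test with $n_a$ observations has error probabilities at most $a/2$, where $n_a$ does not depend on $\mathcal O_1,\mathcal O_2$. Fix an integer $\Lambda>\max\{\lamlow,2n_a/a\}$.

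The function $\gamma^*$ is convex, non-increasing, and finite on $(0,\infty)^2$. At any $\bm\al\in[a,a_0]^2$, it has a subgradient $-\bm\lambda\le0$. Thus every policy has weighted cost at least $\gamma^*(\bm\al)+\ip{\bm\lambda}{\bm\al}$, and every solution of \eqref{eq:con} attains this bound. Every such solution is therefore optimal at $(1,\lambda_1,\lambda_2)$. Comparison with stopping at once gives $\lambda_k\ge\gamma^*(\bm\al)\ge\lamlow$. Comparison with the test of length $n_a$ gives $a|\bm\lambda|\le n_a+a|\bm\lambda|/2$. Hence
\begin{equation}
\bm\lambda\in[\lamlow,\Lambda]^2.
\label{eq:range}
\end{equation}
Since $\gamma^*(\bm\al)>0$, every solution also satisfies $\psi(\emptyset)<1$.

With these $\lamlow$ and $\Lambda$, fix $\omega,\kappa,\beta_1,\beta_2$ as in Section~\ref{sec:lfd}.

\subsection{The machine and the layout}

Two classical facts are used. First, there are disjoint recursively enumerable sets $\mathcal A_+,\mathcal A_-$ of natural numbers such that no decidable set contains $\mathcal A_+$ and is disjoint from $\mathcal A_-$ \cite{Rogers}. The provable and the refutable sentences of Peano arithmetic are an example. Second, two-counter machines are universal when the input is encoded as a power of two \cite[Chapter~14]{Minsky}. Thus there is a deterministic two-counter machine which, started in state $q_{\mathrm{in}}$ with counters $(2^n,0)$, reaches a state $q_\pm$ if and only if $n\in\mathcal A_\pm$.

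A configuration is a triple $C=(q,i,j)$ with $q\in\{1,\dots,\bar q\}$ and integers $i,j\ge0$. For its successor $(q',i',j')$, the state $q'$ and the increments $i'-i,\,j'-j\in\{-1,0,1\}$ depend only on $q$ and on which counters are zero. From $q_\pm$, let the machine move to a further state $q_{\mathrm{idle}}$, in which it remains without changing the counters.

Choose an integer $L\ge3$ such that $U=L+3\bar q+3$ satisfies $(\beta_1+\beta_2)U<L$. Choose a rational $\sigma>0$ with
\[
\sigma U<\min\Bigl\{\Delta,\ \lamlow-\frac1{1-\beta_1-\beta_2}\Bigr\}.
\]
Let $\varsigma=\beta_2/(1-\beta_1)\in(0,1)$. The layout consists of the origin and the following cells:
\begin{itemize}
\item the \emph{decision cell} $S_*=[\varsigma/2,3\varsigma]\times[1,2]$;
\item the \emph{input cell} $[L,L+1]^2$;
\item for each state $q$, four \emph{machine cells} $I\times J$, where $I$ is $[L+3q,L+3q+1]$ or $\{L+3q+2\}$, and $J$ is $[L,L+1]$ or $\{L+2\}$;
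\item the \emph{entry cell} $[U,\Lambda/\sigma]^2$.
\end{itemize}
The cells are disjoint, and no coordinate of a corner lies in the interior of the corresponding side of any cell. Hence $\Gamma_S>0$ at the corners of all cells other than $S$. All cells except the entry cell are small. For small $\eta$, the image of the entry cell under $\z(\cdot)$ contains $\{1\}\times[\lamlow,\Lambda]^2$. Moreover,
\begin{equation}
\ip{\bm b}{\z(w)}=\zeta+\sigma(b_1w_1+b_2w_2)<\min\{z_1(w),z_2(w)\}\qquad\text{for }w\in[L,U]^2.
\label{eq:continue}
\end{equation}
By the first statement of Theorem~\ref{th:dynamics}, continuing will therefore be strictly better than stopping on the input cell and on the machine cells.

\subsection{The program}

Let $\nu=\eta^3$. All weights, maps and functions $u_S$ that are not specified below are zero.

\emph{Machine cells.} A configuration $C=(q,i,j)$ is represented by
\[
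w(C)=(L+3q+2^{1-i},\ L+2^{1-j}),\qquad \z(C)=\z(w(C)).
\]
The cell containing $w(C)$ determines $q$ and which counters are zero. Associate with $C$ the following configurations and weights:
\begin{align*}
C_1&=(q',i',j'),&\mu_1&=\nu^2,\\
C_2&=(q_{\mathrm{idle}},i-1,0),&\mu_2&=(\nu-\nu^{3+i'-i})\,\mathcal I(i>0),\\
C_3&=(q_{\mathrm{idle}},0,j-1),&\mu_3&=(\nu-\nu^{3+j'-j})\,\mathcal I(j>0).
\end{align*}
Terms of weight zero are omitted. On each cell $S$, the weights are constant and $w(C_\ell)$ is an affine function of $w(C)$. This defines $\mu_{S,\ell}$ and $F_{S,\ell}$, and these maps send $S$ into $[L,U]^2$.

The purpose of $C_2$ and $C_3$ is to make the cost of a non-terminating computation available in closed form. Let $A_q$ be the function $A_S$ of the two-dimensional cell of state $q$, and define
\[
R(C)=\ip{\bm b}{\z(C)}+\eta^2\bigl(A_q(w(C))-2\nu^i-2\nu^j\bigr).
\]
Let $\phi(C)=\pm\nu$ if $q=q_\pm$, and $\phi(C)=0$ otherwise. For $w(C)\in S$, put
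\begin{equation}
u_S(w(C))=\phi(C)-2\eta^2\bigl(\nu^i\,\mathcal I(i>0)+\nu^j\,\mathcal I(j>0)\bigr)-\sum_\ell\mu_\ell R(C_\ell).
\label{eq:u}
\end{equation}
On a fixed cell, the only terms on the right that might not be affine in $w(C)$ are the powers of $\nu$ that depend on a non-zero counter. For $i>0$, they cancel, since
\[
\mu_1\nu^{i'}+\mu_2\nu^{i-1}=\nu^{i'+2}+\nu^i-\nu^{i'+2}=\nu^i.
\]
The same holds for $j>0$. All remaining terms carry a factor of order $\nu$. Hence \eqref{eq:u} extends to a rational affine function with coefficients $O(\eta^3)$. On $S$, it holds that $A_S=A_q-2\,\mathcal I(i=0)-2\,\mathcal I(j=0)$, so \eqref{eq:u} is equivalent to
\begin{equation}
R(C)+\phi(C)=\ip{\bm b}{\z(C)}+\eta^2A_S(w(C))+u_S(w(C))+\sum_\ell\mu_\ell R(C_\ell).
\label{eq:R}
\end{equation}

\emph{Decision cell.} Let $\mu_1=\nu$ and $F_1(w)=(L+3q_{\mathrm{in}}+w_2-1,\ L+2)$. A point with $w_2=1+2^{1-i}$, $i\ge1$, is mapped to the point representing $(q_{\mathrm{in}},i,0)$.

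\emph{Input cell.} By the definition of $R$, there is a rational affine function $\tilde R$ with coefficients $O(1)$ such that $R(q_{\mathrm{in}},i,0)=\tilde R(2^{1-i},\nu^{i-1})$ for all $i\ge1$. For $y\in[0,1]^2$, let $W=W(y)$ solve the affine equation
\begin{equation}
\sigma\bigl(b_2(1+y_1)-(1-b_1)W\bigr)+\eta^2A_{S_*}(W,1+y_1)+\nu\tilde R(y)=0.
\label{eq:tie}
\end{equation}
Then $W$ is a rational affine function of $y$, and $W(y)=\varsigma(1+y_1)+O(\eta)$. For small $\eta$, the point $(W(y),1+y_1)$ lies in $S_*$ and satisfies $W(y)<1+y_1$. For $w=(L,L)+y$, let $\mu_1=\mu_2=\nu$ and
\[
F_1(w)=(L+y_1/2,\ L+\nu y_2),\qquad F_2(w)=(W(y),\ 1+y_1).
\]

\emph{Entry cell.} Let $\mu_1=\nu$ and $F_1(w)=(L+1,L+1)$.

Now fix a sufficiently small $\eta$, and take the model provided by Theorem~\ref{th:dynamics}.

\subsection{The cost of a computation}

The function $E(C)=\rho(\z(C))-R(C)$ is bounded. By \eqref{eq:bellman}, \eqref{eq:exact}, \eqref{eq:continue} and \eqref{eq:R},
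\[
E(C)=\phi(C)+\sum_\ell\mu_\ell E(C_\ell),\qquad\text{where }\sum_\ell\mu_\ell\le3\nu<1.
\]
Idle configurations lead only to idle configurations and have $\phi=0$. Taking the supremum of $|E|$ over them shows that $E$ vanishes there. Hence $E(C)=\phi(C)+\nu^2E(C_1)$ for every $C$. It follows that $E(C)=\pm\nu^{2T+1}$ if the machine, started in $C$, reaches $q_\pm$ after $T$ steps, and that $E(C)=0$ if it reaches neither state. With $E_n=E(q_{\mathrm{in}},2^n,0)$,
\begin{equation}
E_n>0\iff n\in\mathcal A_+,\qquad E_n<0\iff n\in\mathcal A_-.
\label{eq:sign}
\end{equation}
Both $\z(C)$ and $R(C)$ are rational and can be computed from $C$, whereas $\mathcal A_+$ is undecidable. This proves the third statement of the theorem.

\subsection{Optimal policies}

Let $\pi$ be optimal at $(1,\lambda_1,\lambda_2)$, where $\bm\lambda$ satisfies \eqref{eq:range}, and suppose that $\psi(\emptyset)<1$. This point belongs to the entry cell. By Lemma~\ref{lm:bellman}, the second statement of Theorem~\ref{th:dynamics} and homogeneity, the policy $\pi_{s_1}$ is optimal at $\z(L+1,L+1)$.

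On the input cell, an optimal policy continues with probability one, by \eqref{eq:continue}. By induction, the policy followed after $i$ copies of $s_1$ is optimal at $\z((L,L)+y)$ with $y=(2^{1-i},\nu^{i-1})$. Let $\bm x_n$ consist of $i=2^n$ copies of $s_1$ followed by $s_2$. The policy followed after $\bm x_n$ is then optimal at $\z=\z(W(y),1+y_1)$. At this point $z_1<z_2$, and \eqref{eq:exact} and \eqref{eq:tie} give
\[
1+d(\z)-z_1=\nu E_n.
\]
By \eqref{eq:sign} and Lemma~\ref{lm:bellman}, the probability that $\pi$ stops exactly at the end of $\bm x_n$ is
\[
1-\psi(\emptyset)>0\quad\text{if }n\in\mathcal A_+,\qquad\qquad 0\quad\text{if }n\in\mathcal A_-.
\]
Suppose that $\pi$ is computable, and fix a rational $c$ with $0<c\le1-\psi(\emptyset)$. Compute this probability to within $c/3$ and compare the result with $c/2$. This decides a set that contains $\mathcal A_+$ and is disjoint from $\mathcal A_-$, which is a contradiction.

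Optimal policies exist by Lemma~\ref{lm:bellman}. By the first subsection, the argument above applies to every solution of \eqref{eq:con} with $\bm\al\in[a,a_0]^2$, which proves the first statement. For the second, take all $\bm\lambda\in(\lamlow,\Lambda)^2$ with $\ip{\bm b}{(1,\lambda_1,\lambda_2)}<\min\{\lambda_1,\lambda_2\}$. This set is open, and it contains the diagonal of the square because $\lamlow>\zeta$. On it, every optimal policy has $\psi(\emptyset)=0$. \qed

\section{Proof of Theorem~\ref{th:approx}}
\label{apd:approx}

\emph{Truncation.} Split the observations into $j$ blocks of length $n_0$. Apply to each block the test belonging to its initial state, and take a plurality vote. Given the past, each vote is correct with probability at least $3/4$. By the Azuma--Hoeffding inequality, the error probabilities are at most $e^{-j/8}$. Let
\[
a=\min_k\al_k,\qquad n_1=8n_0\lceil\log_2(2/a)\rceil,\qquad s=\frac{\chi}{4n_1},\qquad n=8n_0\lceil\log_2(4/(sa))\rceil.
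\]
The votes based on $n_1$ and $n$ observations have error probabilities at most $a/2$ and $sa/4$, respectively. In particular, $\gamma^*=\gamma^*(\bm\al)\le n_1$.

Take a policy that satisfies the constraints and has $v_0\le\gamma^*+\chi/4$. Truncate it at time $n$, using the vote if it has not stopped. With probability $s$, replace it by the vote based on $n_1$ observations. The resulting policy $\pi'$ stops by time $n$ and satisfies
\begin{equation}
v_0(\pi')\le\gamma^*+\frac\chi2,\qquad v_k(\pi')\le(1-s)\al_k+\frac{sa}4+\frac{sa}2\le\Bigl(1-\frac s4\Bigr)\al_k.
\label{eq:slack}
\end{equation}
Only the existence of $\pi'$ is needed.

\emph{The algorithm.} Let $u=s/(16(n+1))$, so that $(1+u)^{n+1}\le1+s/8$. Let the grid $\mathcal G$ consist of the numbers $a(1+u)^i-a$, $i=0,1,\dots$, up to the first that exceeds $2(n+1)$. Sets $V_j(\theta)\subset\mathcal G^{K+1}$ are computed for $j=0,\dots,n$, starting from $V_{-1}(\theta)=\emptyset$.

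A grid point $\bm v$ belongs to $V_j(\theta)$ if the following linear system is feasible. Its non-negative variables are $y_0,\dots,y_K$ and $m(x,\bm v')$ for $\bm v'\in V_{j-1}(\xi_\theta(x))$. Its constraints are
\[
\sum_{l=0}^Ky_l=1,\qquad\sum_{\bm v'}m(x,\bm v')=y_0\ \text{ for all }x,\qquad
v_k\ge f_k+\sum_{x,\bm v'}P(x)\,m(x,\bm v')\,v'_k.
\]
The last constraint is imposed for every $k$ and every generator $P$ of $\Pcal_\theta^{(k)}$, with $f_0=y_0$ and $f_k=1-y_0-y_k$ for $k\ge1$.

One solution of each feasible system is stored. In state $(j,\theta,\bm v)$, the automaton stops and accepts $\mathcal H_l$ with probability $y_l$, for $l\ge1$. With probability $y_0$, it observes a symbol $x$. It then moves to $(j-1,\xi_\theta(x),\bm v')$ with conditional probability $m(x,\bm v')/y_0$. By \eqref{eq:rec} and induction, its performance from $(j,\theta,\bm v)$ is at most $\bm v$. The automaton is started at a point of $V_n(\theta_0)$ that minimizes $v_0$ subject to $v_k\le\al_k$ for $k\ge1$.

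\emph{Accuracy.} For every policy $\pi$ that starts in $\theta$ and stops by time $j\le n$, there is a $\bm v\in V_j(\theta)$ with
\begin{equation}
v_k+a\le(1+u)^{j+1}\bigl(v_k(\pi)+a\bigr),\qquad k=0,\dots,K.
\label{eq:round}
\end{equation}
To see this by induction, keep the first step of $\pi$ and replace each $\bm v(\pi_x)$ in \eqref{eq:rec} by its grid approximation. Since probabilities sum to one, the resulting value plus $a$ is at most $(1+u)^j(v_k(\pi)+a)\le2(n+1)$. Rounding up to $\mathcal G$ costs one more factor $1+u$.

Applying \eqref{eq:round} to $\pi'$ and using \eqref{eq:slack} gives a point of $V_n(\theta_0)$ with
\[
v_k\le\Bigl(1-\frac s4\Bigr)\al_k+\frac s8\cdot2\al_k=\al_k,\qquad
v_0\le\gamma^*+\frac\chi2+\frac s8(n_1+2)\le\gamma^*+\chi.
\]
The number $n$, the size of $\mathcal G$ and the bit lengths of its elements are polynomial in $Bn_0/\chi$. Since linear programs can be solved in polynomial time, the bound on the running time follows. \qed

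\section{Proof of Theorem~\ref{th:hard}}
\label{apd:hard}

Call a graph on $m$ vertices \emph{large} if it has a clique of size at least $m^{3/4}$, and \emph{small} if it has no clique of size greater than $m^{1/4}$. Distinguishing large from small graphs is $\mathsf{NP}$-hard \cite{Hastad,Zuckerman}. Throughout, $m$ is sufficiently large, and the vertices are identified with distinct binary vectors of length $\lceil\log_2m\rceil$.

\emph{The model.} Given graphs $G_1,G_2$ on $m$ vertices, let the $K=m^2$ hypotheses be the pairs $(a_1,a_2)$ of vertices. With probability $1-3\alpha/2$, the first observation discloses the pair. With probability $3\alpha/4$ for each $i\in\{1,2\}$, it announces branch $i$ and discloses only $a_{3-i}$. Branch $i$ has three phases.
\begin{enumerate}
\item For each non-adjacent pair of vertices of $G_i$ in turn, one of the two is observed and is called the winner. If $a_i$ belongs to the pair, it wins. Otherwise the distribution of the winner is arbitrary.
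\item There are $h=\lceil\frac12\log_2m\rceil$ parity checks. Each consists of a uniformly random binary vector and its inner product with $a_i$ modulo two.
\item There are $M=m^{2c+3}$ blank symbols.
\end{enumerate}
After a branch has ended, or if none was entered, every observation discloses the pair. Apart from an initial and a final state, the state records only the branch and the time. The model has size polynomial in $m$ and at least $2M$. It is $(M+m^2+1)$-separated, and thus belongs to the class in the theorem.

\emph{Small graphs.} The vertices that never lose in the first phase form a clique containing $a_i$. If $G_i$ is small, the parity checks single out $a_i$ from this clique, except with probability $m^{1/4}2^{-h}\le m^{-1/4}$. Hence, if at least one graph is small, a test with $m^2$ observations has error probabilities at most $\frac34\alpha(1+m^{-1/4})\le\alpha$. In this case $\gamma^*\le m^2$.

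\emph{Large graphs.} Fix a clique of size at least $m^{3/4}$ in every large graph. Let $G_i$ be large, with clique $C_i$. A non-adjacent pair contains at most one vertex of $C_i$. Hence there is a single list of winners that is feasible for all $a_i\in C_i$.

Run the efficient test on branch $i$ with this list and with $a_i$ uniform on $C_i$. Let $p_i$ be the probability that it continues beyond the blanks, maximized over the $m$ values of $a_{3-i}$. Given both graphs and $C_i$, the number $p_i$ can be estimated by simulation in polynomial time.

If the other graph is small, then $p_iM\le K^cm^2$, so that
\begin{equation}
p_i\le1/m.
\label{eq:small}
\end{equation}
Now let both graphs be large. Before the disclosure, only $h$ of the observed bits depend on $a_i$. For fixed values of all other randomness, the test can therefore stop early with a correct decision for at most $2^h$ values of $a_i$. This event has probability at most $2^h/|C_i|\le2m^{-1/4}$. Averaging the error constraints over $C_1\times C_2$ gives
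\[
\alpha\ge\frac{3\alpha}4\sum_{i=1}^2\bigl(1-p_i-2m^{-1/4}\bigr).
\]
Hence $p_1+p_2\ge2/3-4m^{-1/4}$, and $\max\{p_1,p_2\}\ge1/4$.

\emph{Advice.} Say that a large graph $G$ \emph{certifies} a graph $G'$ if $p_1\ge1/4$ in the model of $(G,G')$ or $p_2\ge1/4$ in the model of $(G',G)$. Of any two large graphs, possibly equal, one certifies the other. Thus every non-empty set of large graphs has a member that certifies at least half of the set. Repeating this choice gives a list of at most $m^2+1$ large graphs such that every large graph is certified by a member of the list.

Take this list and its cliques as advice. For a large input graph, one of the associated probabilities is at least $1/4$. For a small input graph, all of them are at most $1/m$, by \eqref{eq:small}. Simulation distinguishes the two cases in polynomial time with error probability below $2^{-m^2}$. Some fixed choice of the random bits then works for all large and small graphs on $m$ vertices, and it can be added to the advice. Hence $\mathsf{NP}\subset\mathsf{P/poly}$. \qed

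\end{document}
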